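# Target Tracking without Preview: A One-Quarter Law for Thermostatically Controlled Loads

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimization methods for steering a large population of water-heaters receive the whole daily target before the day starts. We ask when this preview is of any use, and we prove a dichotomy. Either heating the coldest tanks first, a rule that reads only the current value of the target, minimizes the absolute tracking error for every target, or no controller without preview can follow all feasible targets. We then locate the boundary. For lossless tanks with exponentially distributed draws, the first case holds if and only if the draws consume at most a fraction $1/(2+2\sqrt q)$ of the heating power, where $q$ is the tail ratio of the discretized draws. This critical load decreases to $1/4$ as the time step vanishes. We also find the exact boundary with standing losses, and show that $1/4$ is the best constant for lossless well-mixed tanks. When the draws must be learned and arbitrary targets are revealed step by step, one forward pass per day gives regret $O(\sqrt T)$ below the boundary. Above it, for long enough episodes, every algorithm has linear regret.

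**Keywords:** Thermostatically controlled loads, Mean field control, Causal control, Convex order, Online learning

## 1 Introduction

A large population of water-heaters can absorb part of the fluctuations of renewable production, provided its consumption can be made to follow a prescribed curve. Marin Moreno, Brégère, Gaillard and Oudjane [1] cast this task as convex optimization over a Markov decision process. Their algorithms plan backward from the end of the day, and the guarantee for their Online Target Tracker (OTT) relies on each day's target being announced beforehand. Balancing signals, however, are typically known only as they arrive.

Does the control unit need the target in advance? A small example shows that it may.

**Example 1.1.** Temperatures are integers and one step of heating adds one unit. The thermostat forces a heater On at levels $\le0$ and Off at level $3$. After each heating step, a draw removes two units with probability $1/2$. Half of the heaters start at level 1 and half at level 2, and the first request is that half of them be On. If the colder half is heated, the consumptions available at the next step form the interval $[1/2,1]$. If the warmer half is heated, they form $[1/4,3/4]$. Mixtures also give intervals of length $1/2$. So the targets $(1/2,1)$ and $(1/2,1/4)$ are both feasible, but no first decision serves both.

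Letting some tanks run cold can thus pay off. We show that this effect vanishes entirely below an explicit load. Our contributions are the following.

- **A dichotomy (Theorem 3.1).** If any controller without preview follows all feasible targets, then Coldest-First (CF) does. In that case CF also minimizes the total excess and the total shortfall of consumption for every target, feasible or not. The tracking problem with absolute loss is then solved exactly by one forward pass.
- **The boundary (Theorems 5.1 and 5.3).** We give a necessary and sufficient condition for draws with geometric tails, including standing losses. For exponential draws without losses it yields the one-quarter law. We also give a sufficient condition for general time-dependent draws, and we treat the well-mixed tank.
- **Online learning (Theorem 4.1).** With targets revealed step by step, regret is $O(N\sqrt{T/M}+N)$ in the first case of the dichotomy and linear in the second. Here $N$ is the number of steps per day, $T$ the number of days and $M$ the number of observed devices. No finite list of targets is needed.

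### 1.1 Problem Context

We write $[s]=\{1,\dots,s\}$ and $x_+=\max(x,0)$. A policy $\pi$, broadcast to a continuum of identical heaters, produces a profile $y(\pi)\in[0,1]^N$, where $y_n(\pi)$ is the fraction of heaters that are On at step $n$. A target $\gamma\in[0,1]^N$ is *feasible* if it equals $y(\pi)$ for some $\pi$. We measure errors by

$$F(\pi;\gamma):=\sum_{n=1}^N|y_n(\pi)-\gamma_n|.$$

A *causal controller* maps targets to policies in such a way that $\pi_n$ depends only on $\gamma_1,\dots,\gamma_n$. It may use full knowledge of the model. We call a model **preview-free** if, for every $N$, some causal controller tracks every feasible target exactly.

### 1.2 Related Work

The mean field methods of [1–3] optimize iteratively over policies for a target given in advance. OTT makes one update per day for a smooth loss and a list of $J$ targets. Its regret bound is $\tilde O(\sqrt{T/M})+O(J\log^2T)$. For arbitrary targets, [1] solves the offline problem anew each day.

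Switching loads in order of temperature is the well-known priority-stack rule of Hao et al. [4]. Hu and Nutaro [5] bound a set of signals that such a rule is guaranteed to track. The rule is therefore not ours. Our question is when it loses nothing against all policies with preview.

The closest results concern deterministic batteries. For a fleet that only discharges, the greatest-discharge-duration-first rule is causal and minimizes unserved energy [6, 7]. Zachary et al. [8] unify this theory and give conditions under which it extends to recharging. Causal dispatch can be impossible with availability windows [9] or deferrable loads [10], and Li et al. [11] study the resulting price of causality. These models have no random draws that push a device into forced consumption. That mechanism creates the transition studied here, which to our knowledge has not been identified before.

Several of our tools are borrowed. Comparing populations in convex order [12] is the idea behind the energy-power transform in [8] and behind load-balancing theorems for queues [13]. The observation that a request to charge at full rate forces a balanced state appears in [10]. Our invariant cones use likelihood-ratio arguments [14], with weights that are quasi-stationary measures in the sense of [15]. The monotonicity questions that arise resemble those in the transient theory of the M/M/1 queue [16].

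## 2 General Problem Formulation

The unit of temperature is the rise produced by one step of heating. Temperatures are integers $k\le H$, where level $1$ is $T_{\min}$ and level $H\ge3$ is $T_{\max}$. A heater at level $k$ that receives the command $a\in\{0,1\}$ takes the operating state

$$\mathsf m(a,k)=\begin{cases}1,&k\le0,\\ a,&1\le k<H,\\ 0,&k=H.\end{cases}$$

It first heats and then cools:

$$m_n=\mathsf m(a_n,\theta_n),\qquad\theta_n^+=\theta_n+m_n,\qquad\theta_{n+1}=\mathrm{Round}(A_n\theta_n^++B_n).\tag{1}$$

Here $\mathrm{Round}(x)=\lfloor x+\xi\rfloor$, with an independent $\xi$ uniform on $[0,1)$, is the unbiased rounding of [1]. The noises $(A_n,B_n)$, $n\ge1$, are independent of each other and of the initial state. They represent draws and heat losses, both of which act affinely on the temperature. We assume that $\theta_1$ is integrable and that

$$0\le A_n\le1,\quad A_n+B_n\le1,\quad\mathbb E|B_n|<\infty,\quad\mathbb P(A_nH+B_n>H-1)>0.\tag{2}$$

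Thus a tank in the deadband never warms by itself, and heating can outpace cooling. We denote by $P_n$ the transition kernel from $\theta_n^+$ to $\theta_{n+1}$.

A policy specifies the probability $\pi_n(k)$ of being On at level $k$, with $\pi_n(k)=1$ for $k\le0$ and $\pi_n(H)=0$. History-dependent rules produce no further profiles, since setting $\pi_n(k)=\mathbb P(m_n=1\mid\theta_n=k)$ reproduces their marginals. The *flow* of a policy is the sequence of laws $\mu_n$ of $\theta_n$ and $\mu_n^+$ of $\theta_n^+$. We abbreviate $\mu(\{j:j\le k\})$ to $\mu(\le k)$.

A *threshold policy* has, at each step, a level $\vartheta_n\in[H-1]$ such that $\pi_n=1$ below $\vartheta_n$ and $\pi_n=0$ above it.

**Algorithm 1** Coldest-First (CF)

> **Input:** initial law $\nu_1$, kernels $(P_n)$.
> **for** $n=1,\dots,N$ **do**
> 1. Receive $\gamma_n$, and let $y_n$ be the nearest point of $[\nu_n(\le0),\,1-\nu_n(H)]$.
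> 2. Let $\vartheta_n=\min\{k\ge1:\nu_n(\le k)\ge y_n\}$.
> 3. Broadcast the threshold $\vartheta_n$, with $\pi_n(\vartheta_n)$ chosen so that the consumption is $y_n$.
> 4. Compute $\nu_{n+1}=\nu_n^+P_n$.

**Remark 2.1.** Model (1) discretizes the same differential equation as [1], with three changes of convention. The mesh equals one step of heating. Heating and cooling are applied one after the other. Finally, a heater reads its temperature just before acting, whereas in [1] the command is chosen one step earlier. Such delayed rules are among the competitors of CF. All our statements concern model (1).

## 3 Known Dynamics: a Dichotomy

**Theorem 3.1.** *Under (2), the following are equivalent.*

1. *The model is preview-free.*
2. *For every $N$, CF tracks every feasible target exactly.*
3. *For every $N$, every feasible target is the profile of a threshold policy.*
4. *For every $N$, every $\gamma\in[0,1]^N$ and every policy $\pi$, the output $y$ of CF satisfies*

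$$\sum_{n=1}^N(y_n-\gamma_n)_+\le\sum_{n=1}^N(y_n(\pi)-\gamma_n)_+,\qquad\sum_{n=1}^N(\gamma_n-y_n)_+\le\sum_{n=1}^N(\gamma_n-y_n(\pi))_+.$$

By item 3, in a preview-free model one threshold per step suffices for every loss that depends on the profile, including the quadratic loss.

The implication 4 ⇒ 1 is immediate. Subsection 3.1 gives 2 ⇔ 3, Subsection 3.2 gives 3 ⇒ 4, and Subsection 3.3 gives 1 ⇒ 2.

### 3.1 Comparing Two Populations

For a law $\mu$ and an integer $k$, let $\Phi_\mu(k)=\sum_j(k-j)_+\mu(j)$. Then $\Phi_\mu(k)-\Phi_\mu(k-1)=\mu(\le k-1)$. A heating step with consumption $y$ gives

$$\Phi_{\mu^+}(k)=\Phi_\mu(k)-\mathbb P(\theta\le k-1,\,m=1)\ \ge\ \max\{\Phi_\mu(k)-y,\ \Phi_\mu(k-1)\},\tag{3}$$

with equality for threshold policies. The flow of a threshold policy is therefore determined by its profile, and CF reproduces it. This proves 2 ⇔ 3.

For two flows $\mu,\nu$ with the same initial law, define

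$$U_n=\Phi_{\mu_n}-\Phi_{\nu_n},\qquad U_n^+=\Phi_{\mu_n^+}-\Phi_{\nu_n^+},\qquad L_n(j,k)=\mathbb E\big(A_n-|k-A_nj-B_n|\big)_+ .$$

**Lemma 3.2.** *If the two flows have the same consumption before step $n$, then*

$$\mu_n(\le0)-\nu_n(\le0)=U_n(1)-U_n(0),\qquad\mu_n(H)-\nu_n(H)=U_n(H-1).\tag{4}$$

*If they also have the same consumption at step $n$, then*

$$U_n^+(k)=U_n(k-1)\ \text{ for }k\le1,\qquad U_{n+1}(k)=\sum_{j<H}U_n^+(j)L_n(j,k)\ \text{ for all }k.\tag{5}$$

*Proof.* We have $\mathbb E\theta_{n+1}=\mathbb E[A_n](\mathbb E\theta_n+y_n)+\mathbb EB_n$, so equal consumptions give equal means. Hence $U_n(H)=0$, and (4) follows by taking differences of $\Phi$. The first part of (5) follows from the equality in (3), because all heaters at levels $\le0$ are On.

Fix an integer $k$. The function $x\mapsto(k-x)_+$ is affine between consecutive integers, so rounding does not change its expectation. Thus $\Phi_{\mu_{n+1}}(k)$ is the integral of $g(x)=\mathbb E(k-A_nx-B_n)_+$ against $\mu_n^+$. The second difference of $g$ at $j$ is $L_n(j,k)$. On the integers $x\le H$, therefore, $g$ is an affine function plus $\sum_{j<H}L_n(j,k)(j-x)_+$. Integrate against $\mu_n^+$ and $\nu_n^+$, using Tonelli's theorem, and subtract. The affine parts cancel. □

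**Proposition 3.3.** *Let $\mu$ be the flow of a policy with profile $\gamma$, and let $\nu$ be the flow of CF on $\gamma$. Suppose that CF is exact before step $n$. Then $U_i\ge0$ for $i\le n$ and $U_i^+\ge0$ for $i<n$. Moreover, CF is exact at step $n$ if and only if $\nu_n(\le0)\le\gamma_n$. This holds in particular when $U_n(0)\le U_n(1)$.*

*Proof.* We have $U_1=0$. For $i<n$, (3) shows that $U_i\ge0$ implies $U_i^+\ge0$, and then (5) gives $U_{i+1}\ge0$. By (4), $\gamma_n\le1-\mu_n(H)\le1-\nu_n(H)$, so only the lower constraint can fail. If $U_n(0)\le U_n(1)$, then (4) gives $\nu_n(\le0)\le\mu_n(\le0)\le\gamma_n$. □

So CF always has the smaller *mean deficit* below $T_{\min}$. It can fail only because that deficit is spread over a larger *number* of heaters, all of which are forced On.

### 3.2 Optimality for Arbitrary Targets

Let $W_+(\nu,\nu')$ be the minimum of $\mathbb E(\theta-\theta')_+$ over couplings of $\theta\sim\nu$ and $\theta'\sim\nu'$. The quantile coupling attains it, and $W_+(\nu,\nu')+W_+(\nu',\nu)$ is the Wasserstein distance $W_1(\nu,\nu')$.

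**Lemma 3.4.** *Apply one heating step of CF to $\nu$, with request $\gamma$ and consumption $y$. Apply a threshold step with consumption $z$ to $\nu'$. Then*

$$\begin{aligned}(y-\gamma)_++W_+(\nu'^+,\nu^+)&\le(z-\gamma)_++W_+(\nu',\nu),\\(\gamma-y)_++W_+(\nu^+,\nu'^+)&\le(\gamma-z)_++W_+(\nu,\nu').\end{aligned}\tag{6}$$

*Applying the same cooling kernel, with $0\le A\le1$, to two laws does not increase $W_+$.*

*Proof.* Let $S$ be uniform on $(0,1)$, and let $\theta,\theta'$ be the $S$-quantiles of $\nu,\nu'$. Put $a=\mathbb 1_{S\le\gamma}$. The two steps are realized by $m=\mathsf m(a,\theta)=\mathbb 1_{S\le y}$ and $m'=\mathbb 1_{S\le z}$. It suffices to prove the pointwise inequalities

$$\begin{aligned}(m-a)_++(\theta'+m'-\theta-m)_+&\le(m'-a)_++(\theta'-\theta)_+,\\(a-m)_++(\theta+m-\theta'-m')_+&\le(a-m')_++(\theta-\theta')_+.\end{aligned}$$

If $m=a$, they follow from subadditivity. If $m=m'$, they are equalities. Two cases remain.

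- If $m=1$ and $a=m'=0$, then $\theta\le0<\theta'$. Both sides equal $\theta'-\theta$ in the first line and $0$ in the second.
- If $m=0$ and $a=m'=1$, then $\theta'<H=\theta$. Both sides equal $0$ in the first line and $\theta-\theta'$ in the second.

For the last claim, give both heaters the same $(A,B,\xi)$. Their order is preserved and their expected distance is multiplied by $\mathbb EA\le1$. □

To prove 3 ⇒ 4, take a threshold policy with profile $y(\pi)$ and sum (6) over $n$. The $W_+$ terms telescope, and they vanish at $n=1$.

### 3.3 No Other Causal Controller Succeeds

**Proposition 3.5.** *Suppose that CF first fails at step $n$ on some feasible target, and let $N\ge n+H-1$. Then there are $c>0$ and feasible targets $\gamma,\gamma'\in[0,1]^N$, equal before step $n$, such that*

$$F(\pi;\gamma)+F(\pi';\gamma')\ge2c$$

*whenever $\pi$ and $\pi'$ coincide before step $n$.*

*Proof.* Let $\gamma$ be the given target, truncated after step $n$ and extended feasibly. Consider the threshold policy that follows CF before step $n$ and afterwards heats every level below $H$. Let $\gamma'$ be its profile and $\nu$ its flow.

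Policies form a compact cube on which profiles are continuous. It is therefore enough to exclude that $\pi$ tracks $\gamma$ and $\pi'$ tracks $\gamma'$ exactly. Suppose that they do, and let $\mu$ be the flow of $\pi'$. Proposition 3.3, applied to $\gamma'$, gives $U_i\ge0$ for all $i\le N$.

The law $\mu_n$ is also reached by $\pi$, so $\mu_n(\le0)\le\gamma_n<\nu_n(\le0)$. By (4), $U_n(0)>U_n(1)\ge0$. For $n\le i\le N$, (4) also gives

$$1-\nu_i(H)=\gamma_i'\le1-\mu_i(H)=1-\nu_i(H)-U_i(H-1).$$

Hence $U_i(H-1)=0$, and $\pi'$ heats all the mass below $H$ as well. Consequently $U_i^+(k)=U_i(k-1)$ for every $k\le H$.

By (2), $L_i(k,k)=\mathbb E(A_i(k+1)+B_i-k)_+>0$ for $k\in[H-1]$. Starting from $U_n(0)>0$, (5) then gives $U_{n+k}(k)>0$ for $k=1,\dots,H-1$. The last of these contradicts $U_{n+H-1}(H-1)=0$. □

This proves 1 ⇒ 2 and completes the proof of Theorem 3.1.

## 4 Online Learning Setting

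Now the noise laws are unknown. As in [1], every day starts from the same known law, and at the end of the day the control unit observes the noises of $M$ devices. The targets $\gamma^1,\dots,\gamma^T$ form an arbitrary fixed sequence, but $\gamma_n^t$ is disclosed only at step $n$ of day $t$. The benchmark knows both the model and the targets:

$$R_T=\sum_{t=1}^T\Big(F(\pi^t;\gamma^t)-\min_\pi F(\pi;\gamma^t)\Big).$$

*Empirical CF* acts arbitrarily on day 1. On day $t\ge2$ it runs Algorithm 1 with the kernels $\hat P_n$ given by the empirical laws of the $M(t-1)$ observed noises. Let $G_{n,j}$ be the distribution function of $P_n(j,\cdot)$, and set

$$\sigma=\sup_{n,j}\sum_k\sqrt{G_{n,j}(k)\big(1-G_{n,j}(k)\big)},$$

where $j$ ranges over reachable levels.

**Theorem 4.1.** *If the model is preview-free, Empirical CF satisfies*

$$\mathbb ER_T\le N+4\sigma N\sqrt{T/M}$$

*for every sequence of targets. Otherwise, for every large enough $N$ there is $c>0$ such that every algorithm, even a randomized one that knows the model, has $\mathbb ER_T\ge cT$ on some sequence of feasible targets.*

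*Proof.* Fix a day $t\ge2$ and drop its index. Let $(\hat\nu,\hat y)$ be the flow and profile computed by the algorithm, and let $(\mu,y)$ be those that its policy actually produces. Let $(\nu,z)$ be those of CF with the true kernels, which is optimal by Theorem 3.1. Put $\Delta_n=W_1(\hat\nu_n^+\hat P_n,\hat\nu_n^+P_n)$. Lemma 3.4 and the triangle inequality give

$$|\hat y_n-\gamma_n|+W_1(\hat\nu_{n+1},\nu_{n+1})\le|z_n-\gamma_n|+W_1(\hat\nu_n,\nu_n)+\Delta_n.$$

Next, let two heaters at levels $\theta,\theta'$ obey the same threshold policy with a common randomization. If only one is On, it is the strictly colder one. Hence $|m-m'|+|\theta^+-\theta'^+|=|\theta-\theta'|$, and

$$|y_n-\hat y_n|+W_1(\hat\nu_{n+1},\mu_{n+1})\le W_1(\hat\nu_n,\mu_n)+\Delta_n.$$

Summing both inequalities bounds the day's regret by $2\sum_n\Delta_n$.

The law $\hat\nu_n^+$ depends only on noises of steps before $n$, so it is independent of $\hat P_n$. The estimate of $G_{n,j}(k)$ averages $M(t-1)$ independent variables in $[0,1]$, each of variance at most $G_{n,j}(k)(1-G_{n,j}(k))$. Since $W_1$ is the $\ell_1$ distance between distribution functions, $\mathbb E\Delta_n\le\sigma/\sqrt{M(t-1)}$. Summing over $t\ge2$ and adding $N$ for the first day proves the upper bound.

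For the lower bound, draw each day's target independently and uniformly from the pair in Proposition 3.5. Decisions before step $n$ cannot depend on this draw, so the expected daily loss is at least $c$, while the benchmark loses nothing. □

## 5 Water-Heater Models

We now determine which case of the dichotomy applies in two models of a tank.

### 5.1 Draws of a Given Amount of Heat

Suppose that the user takes an amount of heat $Q_n\ge0$ whatever the temperature of the tank, as with an ideal mixing valve. Then $A_n=1$ and $B_n=-Q_n$, so $\theta_{n+1}=\theta_n^+-D_n$ for an integer $D_n\ge0$. Write $p_k^n=\mathbb P(D_n=k)$. Then $L_n(j,k)=p^n_{j-k}$, and (2) says that $D_n$ is integrable and $p_0^n>0$.

**Theorem 5.1 (Main result).** *The following hold for every $H\ge3$ and every initial law.*

*(a) Let $b>0$ and $0<r\le q$ satisfy $q+b+2\sqrt{br}\le1$. The model is preview-free if, for all $n$,*

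$$p_1^n\le b\,p_0^n,\qquad p_2^n\le r\,p_1^n,\qquad p_{k+1}^n\le q\,p_k^n\quad(k\ge2).$$

*(b) Suppose that $p^n=p$ for all $n$, and that $p_d>0$ for some $d\ge2$. Let $f(x)=\sum_kp_kx^k$. If the model is preview-free, then $\inf_{x>0}f(x)/x\le p_0$.*

*(c) Suppose that $p^n=p$ for all $n$, with $p_k=p_2q^{k-2}$ for $k\ge2$ and $0<p_2\le qp_1$. Then the model is preview-free if and only if*

$$q+\frac{p_1}{p_0}+2\sqrt{\frac{p_2}{p_0}}\le1.\tag{7}$$

The proof is in Appendix A. Under (a) we have $\mathbb P(D_n\ge k)\le q^{k-1}$, so $\sigma\le1/(1-\sqrt q)$. The regret bound of Theorem 4.1 is then independent of the number of states.

**Corollary 5.2 (One-quarter law).** *At each step, let $Q_n$ be exponential with mean $\bar Q$ with probability $\lambda>0$, and zero otherwise. Let $\varrho=\lambda\bar Q$ be the load and $q=e^{-1/\bar Q}$. The model is preview-free if and only if*

$$\varrho\le\frac1{2+2\sqrt q}.$$

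*It remains preview-free if $\lambda$ varies arbitrarily in time while the load stays within this bound.*

*Proof.* For $k\ge1$, $p_k=\mathbb E(1-|k-Q_n|)_+=\varrho(1-q)^2q^{k-1}$, and so $p_0=1-\varrho(1-q)$. Condition (7) becomes $p_1/p_0\le(1-\sqrt q)^2$. This reads $\varrho(1+\sqrt q)^2\le1-\varrho(1-q)$, which is the stated bound. For varying $\lambda$, apply (a) with $r=q$ and $b=(1-\sqrt q)^2$. □

The load is the fraction of time that a heater must be On to replace the heat drawn. Refining the time step keeps $\varrho$ fixed and sends $\bar Q$ to infinity, so the critical load decreases to $1/4$.

**Standing losses.** Suppose that steps without a draw lose heat $\ell/(1-\lambda)<1$. This moves mass $\ell$ from $p_0$ to $p_1$, so (7) is still the exact criterion. For $q=1/2$ and $\varrho=0.12$, its left side is about $0.82$ when $\ell=0.03$ and about $1.20$ when $\ell=0.25$. Since (7) forces $\ell<1-q$, a fixed positive loss rate breaks the exact property once the time step is fine enough. The limit $1/4$ is specific to lossless tanks.

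**Heavy tails.** If $f(x)=\infty$ for all $x>1$, then (b) shows that preview is needed at every load. Indeed, $f(x)/x\ge p_0/x+p_dx^{d-1}$, whose infimum over $(0,1]$ exceeds $p_0$.

### 5.2 Well-Mixed Tanks

In [1], a draw replaces hot water by inlet water at temperature $T_{\rm in}$. Integrating that term of the differential equation, a draw of $v$ tank volumes multiplies $\theta-T_{\rm in}$ by $A=e^{-v}$.

Let $T_{\rm in}$ lie an integer number $K\ge1$ of levels below $T_{\min}$, and neglect standing losses. At each step, with probability $\lambda>0$, let $v$ be exponential with mean $1/\alpha$, and let $v=0$ otherwise. The load is $\varrho=\lambda(K+1)/(\alpha+1)$, the mean heat drawn per step from a tank one level above $T_{\min}$.

**Theorem 5.3.** *If $\varrho\le1/4$, the well-mixed model is preview-free for every $H$ and every initial law. For every $\varrho>1/4$, there are $K,\alpha,\lambda$ with load $\varrho$ for which it is not preview-free.*

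The proof is in Appendix B.

### 5.3 Two Tests

Both theorems rest on the linear evolution (5). For $u=(u(k))_{k\le1}$, define

$$(\mathcal T_nu)(k)=\sum_{j\le1}u(j-1)L_n(j,k),\qquad k\le1.$$

**Lemma 5.4.** *Let $\mathcal K$ be a convex cone of nonnegative sequences $(u(k))_{k\le1}$ that contains $0$ and whose members satisfy $u(0)\le u(1)$. Suppose that, for every $n$, $\mathcal T_n\mathcal K\subset\mathcal K$ and $(L_n(j,k))_{k\le1}\in\mathcal K$ for $2\le j<H$. Then the model is preview-free.*

*Proof.* In the setting of Proposition 3.3, let $u^n$ be the restriction of $U_n$ to $k\le1$, so $u^1=0$. Suppose that CF is exact before step $n$ and that $u^n\in\mathcal K$. Then CF is exact at step $n$, and $U_n^+\ge0$. By (5),

$$u^{n+1}=\mathcal T_nu^n+\sum_{j=2}^{H-1}U_n^+(j)L_n(j,\cdot)\in\mathcal K.\qquad\square$$

For the converse, let $\pi^\circ$ be the threshold policy that always heats the levels $\le0$ and half of level 1. Given a step $n_0$, put $V_{n_0}^+=\mathbb 1_{\{2\}}$, and for $n>n_0$ define

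$$V_n(k)=\sum_{j\le2}V_{n-1}^+(j)L_{n-1}(j,k),\qquad V_n^+(k)=\begin{cases}V_n(k-1),&k\le1,\\V_n(k),&k\ge2.\end{cases}\tag{8}$$

By (2), these sequences vanish for $k>2$.

**Lemma 5.5.** *Let $\nu$ be the flow of $\pi^\circ$, and suppose that $\nu_{n_0}(1)>0$ and $\nu_{n_0}(2)>0$. If the model is preview-free, then $V_n(0)\le V_n(1)$ for all $n>n_0$.*

*Proof.* By (2), an unheated tank at level 1 stays there with positive probability. So $\nu_i(1)>0$ for all $i\ge n_0$.

Fix $n>n_0$ and a small $\epsilon>0$. We build a flow $\mu$ with the same consumption as $\nu$ before step $n$. It follows $\pi^\circ$ before $n_0$. At step $n_0$, it heats a mass $\epsilon$ at level 2 in place of a mass $\epsilon$ at level 1. This gives $U_{n_0}^+=\epsilon\mathbb 1_{\{2\}}$.

At steps $n_0<i<n$, it heats the levels $\le0$ and the fraction of level 1 that matches the consumption $\nu_i(\le0)+\nu_i(1)/2$. By induction, (3) and (5) give $U_i=\epsilon V_i$. The required fraction is therefore $1/2+O(\epsilon)$, which lies in $[0,1]$ for small $\epsilon$.

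At step $n$, it heats only the levels $\le0$. By (4), the resulting feasible target has

$$\gamma_n=\nu_n(\le0)+\epsilon\big(V_n(1)-V_n(0)\big).$$

On this target CF reaches $\nu_n$, so exact tracking requires $V_n(0)\le V_n(1)$. □

## 6 Conclusion and Future Works

Whether tomorrow's target is needed depends on the load and on the tail of the draws. Below the boundary, one temperature threshold per step, computed without preview, is optimal for the absolute loss. Above it, preview is necessary, and some feasible targets require heating a warmer tank before a colder one.

Our negative results hold for long enough horizons, and we have not estimated the horizon or the constant $c$ near the boundary. Preview may be worth little there. We have also not located the boundary for well-mixed tanks with standing losses and time-dependent draws, which is the situation simulated in [1]. Finally, CF does not limit the number of On/Off switches, and it is open whether a similar law holds with minimum On and Off times.

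## Appendix A Proof of Theorem 5.1

**Step 1: a weight sequence for (a).** Increasing $b$ only weakens the hypotheses on $p^n$. We may therefore assume that $q+b+2s=1$, where $s=\sqrt{br}$. Define

$$\beta_0=1,\qquad\beta_1=b,\qquad\beta_k=s^2q^{k-2}\quad(k\ge2).$$

The hypotheses say that $p_k^n/\beta_k$ is nonincreasing in $k$. Also $\beta_{k+1}\le q\beta_k$ for $k\ge1$.

Let $\kappa=q+s$, $\psi_0=1$, and $\psi_i=\kappa^{i-2}(q+is)$ for $i\ge1$. Then $\psi_1=1$, and $\psi_{i+1}\ge q\psi_i$ for all $i\ge0$. The generating functions are

$$\sum_{i\ge0}\psi_{i+1}x^i=\frac{1-qx}{(1-\kappa x)^2},\qquad\sum_{k\ge0}\beta_kx^k=\frac{(1+bx)(1-qx)+s^2x^2}{1-qx}.$$

The relation $q+b+2s=1$ gives

$$(1+bx)(1-qx)+s^2x^2=(1-\kappa x)^2+x(1-qx).$$

So the product of the two series is $\sum_i\psi_ix^i$, that is,

$$\sum_{h=0}^i\psi_{h+1}\beta_{i-h}=\psi_i\qquad(i\ge0).\tag{A1}$$

**Step 2: the invariant cone.** Index sequences by depth, writing $u_i=u(1-i)$, and drop $n$ from the notation. Then $(\mathcal Tu)_i=\sum_{h=0}^iu_{h+1}p_{i-h}$. Let

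$$\mathcal K=\{u\ge0:\ u_i/\psi_i\text{ is nonincreasing in }i\}.$$

Its members satisfy $u(0)\le u(1)$ because $\psi_1=\psi_0$. For $j\ge2$, each term of the sequence $L(j,1-i)=p_{j-1+i}$ is at most $q$ times the previous one, so this sequence lies in $\mathcal K$.

It remains to show that $\mathcal T\mathcal K\subset\mathcal K$. Each coordinate of $\mathcal Tu$ involves finitely many coordinates of $u$. Every truncation of $u\in\mathcal K$ is a nonnegative combination of the sequences $\psi\mathbb 1_{[0,l]}$, so it suffices to treat these. The case $l=0$ gives $\mathcal Tu=0$.

For $l\ge1$ we have $\mathcal Tu=p*v$, where $v_h=\psi_{h+1}\mathbb 1_{0\le h<l}$. Consider first the positive sequence $w=\beta*v$. By (A1), $w_i=\psi_i$ for $i<l$ and $w_l\le\psi_l$. For $i\ge l$, only terms $\beta_k$ with $k\ge1$ occur in $w_i$, so $w_{i+1}\le qw_i$. Hence $w\in\mathcal K$. Next,

$$\frac{(p*v)_i}{w_i}=\sum_{k\ge0}\frac{p_k}{\beta_k}\cdot\frac{\beta_kv_{i-k}}{w_i}.$$

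The sequence $v$ is log-concave and its support is an interval. Thus $v_{i+1-k'}v_{i-k}\ge v_{i+1-k}v_{i-k'}$ for $k<k'$. The probability weights $\beta_kv_{i-k}/w_i$ therefore increase with $i$ in likelihood-ratio order, and hence stochastically. The displayed average of the nonincreasing sequence $p_k/\beta_k$ is then nonincreasing in $i$. Multiplying it by $w_i/\psi_i$ shows that $p*v\in\mathcal K$. Lemma 5.4 proves (a).

**Step 3: proof of (b).** Under $\pi^\circ$, repeated draws bring some mass to a level $\le0$. Since $p_0>0$, part of it climbs to level 1, and one step later levels 1 and 2 both carry mass. So Lemma 5.5 applies for some $n_0$.

Put $a_t=V_{n_0+t}(1)$. From (8) we get $V_{n_0+t}(2)=p_0^t$ and $a_1=p_1$. If $V_n(0)\le V_n(1)$ for all $n>n_0$, then

$$a_{t+1}=p_0V_{n_0+t}(0)+p_1p_0^t\le p_0a_t+p_1p_0^t,\qquad\text{so}\qquad a_t\le t\,p_1p_0^{t-1}.\tag{A2}$$

Let $\tau_i$ be the first time at which a random walk with steps $1-D$, started at 0, reaches $i\ge1$. In (8), mass at a site $k\le0$ moves like this walk, and $V_{n_0+1}(2-d)=p_d$. All terms are nonnegative, so

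$$a_{t+1}\ge p_d\,\mathbb P(\tau_{d-1}=t).\tag{A3}$$

Let $G(z)=\sum_{t\ge1}\mathbb P(\tau_1=t)z^t\in(0,\infty]$ for $z>0$. The walk rises by at most one per step, so the corresponding series for $\tau_i$ is $G(z)^i$. Conditioning on the first step gives $G(z)=zf(G(z))$.

By (A2) and (A3), $G(z)$ is finite for $z<1/p_0$. For such $z$, the point $x=G(z)$ satisfies $f(x)/x=1/z$. Letting $z\uparrow1/p_0$ proves (b).

**Final step: proof of (c).** Sufficiency is (a) with $b=p_1/p_0$ and $r=p_2/p_1$. For necessity, note that $f(x)$ is finite exactly when $x<1/q$. With $\omega=x/(1-qx)\in(0,\infty)$,

$$\frac{f(x)}x=\frac{p_0}\omega+qp_0+p_1+p_2\,\omega.$$

The infimum is $qp_0+p_1+2\sqrt{p_0p_2}$, so (b) gives (7). □

## Appendix B Proof of Theorem 5.3

In Steps 1–3, levels are counted from $T_{\rm in}$. The former level 1 becomes $K$, and cooling is $x\mapsto Ax$. Put $\varepsilon=\mathbb E(1-A)=\lambda/(\alpha+1)$, and assume that $\varepsilon(K+1)\le1/4$.

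**Step 1: the kernel $L$.** Given a draw, $\mathbb P(A\le a)=a^\alpha$. For $k\ge1$, it follows that

$$\mathbb E(k-Ax)_+=\begin{cases}k-(1-\varepsilon)x,&0\le x\le k,\\ \varepsilon k^{\alpha+1}x^{-\alpha},&x\ge k.\end{cases}$$

Set $q_k=(1-1/k)^{\alpha+1}$, $s_k=\sqrt{q_k}$ and $e_k=\varepsilon(k+1)(1-q_{k+1})$. All three are nondecreasing in $k$. For $e_k$, this follows from the concavity of $h\mapsto1-(1-h)^{\alpha+1}$, which vanishes at $0$.

Take second differences at $j\ge1$. We find that $L(j,k)=0$ unless $1\le k\le j$, and that $L(j,k)$ is proportional to $k^{\alpha+1}$ on $1\le k<j$. Moreover $L(k,k)=1-e_k$, and for $k\ge2$,

$$\begin{aligned}L(k,k-1)&=\varepsilon\big[(k-1)-2kq_k+(k+1)q_kq_{k+1}\big]\\&=(e_{k-1}-\varepsilon)-q_k(e_k-\varepsilon)\ \le\ (1-q_k)e_k.\end{aligned}\tag{B1}$$

Let $\Lambda=1-e_K$. For $1\le k\le K$, the load condition gives $e_k\le e_K\le(1-q_k)/4\le(1-s_k)/2$. Hence

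$$s_k+e_k\le\Lambda.\tag{B2}$$

**Step 2: the weights.** Set $\psi(K)=1$, and define $\psi(K-1),\dots,\psi(1)$ successively by

$$\Lambda\psi(k)=(1-e_k)\psi(k-1)+I(k),\qquad I(k)=\sum_{k<j\le K}\psi(j-1)L(j,k).\tag{B3}$$

We show by downward induction that $\psi(k)>0$ and $I(k)\le\Lambda(1-s_k)\psi(k)$ for $1\le k\le K$. This holds at $K$, since $I(K)=0$. If it holds at some $k\ge2$, then (B3) and (B2) give

$$\frac{\psi(k-1)}{\psi(k)}\ge\frac{\Lambda s_k}{1-e_k}\ge q_k>0.\tag{B4}$$

By Step 1, $I(k-1)=q_kI(k)+L(k,k-1)\psi(k-1)$. Using (B1), (B2) and the first inequality of (B4),

$$\frac{I(k-1)}{\psi(k-1)}\le s_k(1-s_k)(1-e_k)+(1-s_k^2)e_k=(1-s_k)(s_k+e_k)\le\Lambda(1-s_{k-1}).$$

This completes the induction. By (B4), $k^{\alpha+1}/\psi(k)$ is nondecreasing on $[K]$.

**Step 3: the invariant cone.** Let $\mathcal K$ consist of the nonnegative sequences that vanish for $k\le0$ and for which $u/\psi$ is nondecreasing on $[K]$. If $K\ge2$, (B3) gives $\psi(K-1)=\psi(K)$, so $u(K-1)\le u(K)$ on $\mathcal K$. For $K=1$ this inequality is trivial. For $j>K$, the row $L(j,\cdot)$ is proportional to $k^{\alpha+1}$ on $[K]$, so it lies in $\mathcal K$.

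The cone is generated by the sequences $u=\psi\mathbb 1_{[l,K]}$, $l\in[K]$. For these, Step 1 and (B3) give

$$(\mathcal Tu)(k)=\begin{cases}\Lambda\psi(k),&l<k\le K,\\ I(l)\,(k/l)^{\alpha+1},&1\le k\le l,\\0,&k\le0.\end{cases}$$

Since $I(l)\le\Lambda\psi(l)$, this sequence lies in $\mathcal K$. Lemma 5.4 proves the first claim.

**Final step: sharpness.** Return to the original levels and fix $\varrho>1/4$. Choose $\bar Q>\varrho$ so large that the bound of Corollary 5.2 fails, and put $\lambda=\varrho/\bar Q<1$. By Step 3 and the final step of Appendix A, the model of that corollary has $V_{n_0+t}(1)<V_{n_0+t}(0)$ for some $t$. These values do not depend on $n_0$.

Now take well-mixed tanks with the same $\lambda$ and with $\alpha+1=(K+1)/\bar Q$, so that the load is $\varrho$. Cooling sends level $j$ to $j-(1-A)(j+K-1)$. As $K\to\infty$, the pair $(A,K(1-A))$ converges in law to $(1,Q_n)$. Thus $L(j,k)\to p_{j-k}$ for all fixed $j,k$.

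In (8), mass rises by at most one site per step. So $V_{n_0+t}(0)$ and $V_{n_0+t}(1)$ are fixed polynomials in finitely many entries of $L$, and the strict inequality persists for large $K$. As in Appendix A, the flow of $\pi^\circ$ eventually puts mass on both levels 1 and 2. By Lemma 5.5, the model is not preview-free. □
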